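# Quadratic Objective Perturbation without Convexity: Pure Differential Privacy from Random Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quadratic Objective Perturbation (QOP), due to Cortild and Cartis, makes empirical risk minimization private without a bound on the gradients. Its guarantee requires $\delta>0$, and it requires the losses, the regularizer and the constraint set to be convex. We remove all three convexity assumptions and allow $\delta=0$. Our perturbation is a single random quadratic on a bounded domain, and a lower envelope of random quadratics in general. Privacy holds for locally smooth losses, on unbounded domains, and under inexact solves. For $\delta=0$, the excess risk is minimax optimal on Euclidean balls. For $\delta>0$, it is governed by the squared Gaussian width of the constraint set instead of the dimension, and this term is necessary for every bounded set up to logarithmic factors. Finally, we show that one quadratic cannot replace the envelope.

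**Keywords.** Differential Privacy, Objective Perturbation, Nonconvex Optimization, Gaussian Width.

## 1 Introduction

Given a sensitive dataset $\mathcal D=(z_1,\dots,z_n)\in\mathcal X^n$, we wish to release a differentially private (DP) approximate solution of
$$\min_{\theta\in C}\Big\{\mathcal J(\theta;\mathcal D)=\sum_{i=1}^n\ell(\theta;z_i)+r(\theta)\Big\},\tag{P}$$
where $C\subset\mathbb R^d$. Objective perturbation adds a data-independent random function to $\mathcal J$ and passes the result to a non-private solver. Its standard analysis recovers the noise from the optimality condition, and therefore depends on convexity. This excludes neural networks, matrix factorization, and sparsity or rank constraints.

**Quadratic Objective Perturbation.** Linear perturbations (Chaudhuri et al., 2011; Kifer et al., 2012) require bounded gradients. Cortild and Cartis (2026) avoid this by adding $\langle a,\theta\rangle+\frac{\sigma^2}2\theta^TW\theta$, with $a$ Gaussian and $W$ a random matrix such as a Wishart matrix. Their main theorem gives $(\varepsilon,\delta)$-DP for $\delta>0$. It assumes that $r$ and $C$ are convex, that the losses are convex, twice continuously differentiable and globally smooth, and that their gradients have bounded diameter at one point. They leave pure DP open.

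**Multiscale Perturbation.** We use random curvature for a different purpose. The difference of two smooth losses becomes convex once a multiple of $\|\theta\|^2$ is added, and a convex function lies above its tangent planes. Raising the curvature and moving the linear term can therefore keep a *global* minimizer in place when a datapoint changes, whatever the rest of the objective looks like. The required move grows with $\|\theta\|$, so we draw one linear term for each dyadic range of $\|\theta\|$.

**Related Works.** Translating the noise by an amount that depends on the minimizer underlies report-noisy-max (Dwork and Roth, 2014). Neel et al. (2020) brought this idea to nonconvex objective perturbation, and theirs is the closest argument to ours. It applies to bounded discrete domains, with noise that diverges as the separation between points tends to zero. Their method for continuous domains uses many solves, and its accuracy is proved only for convex losses.

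For global minimization of nonconvex Lipschitz losses on a ball, the exponential mechanism has excess risk $\tilde O(d/\varepsilon)$, with a nearly matching lower bound (Ganesh et al., 2022, 2023). Gaussian width bounds are known for convex losses (Talwar et al., 2014) and for nonconvex stationarity (Wang and Xu, 2019). Inexact solves of convex perturbed problems are treated by Iyengar et al. (2019), whose final noise step we keep, and by Watkins and Arora (2026). Private selection over doubling radii appears in Arora et al. (2022), and sensitivity-dependent offsets in Raskhodnikova and Smith (2016).

**Contributions.**

1. We prove $(\varepsilon,\delta)$-DP for every $\delta\ge0$, for exact and inexact solves, without convexity, second derivatives, global smoothness or bounded gradients.
2. We bound the excess risk. For $\delta=0$ the bound is optimal on balls, with no logarithmic loss. For $\delta>0$ it depends on the Gaussian width instead of the dimension.
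3. We prove lower bounds for these rates.
4. We show that a single quadratic cannot give pure DP on $\mathbb R^d$, even for convex problems. Together with the first item, this answers the question of Cortild and Cartis.

**Structure.** Section 2 fixes the setting, and Section 3 states the mechanism and the results. Section 4 concerns the solver, and Section 5 compares with earlier bounds. Complete proofs are in the appendices.

## 2 Assumptions and Preliminaries

### 2.1 Problem Assumptions

Fix a public point $\theta_c$ and translate so that $\theta_c=0$. Fix any $R_1>0$ such that $C$ contains a point of norm at most $R_1$, and set
$$R_j=2^{j-1}R_1,\qquad B_j=\{\theta:\|\theta\|\le R_j\},\qquad C_j=C\cap B_j .$$
Let $\mathcal I=\{1,\dots,m\}$, where $m$ is the first index with $C\subset B_m$. If $C$ is unbounded, let $\mathcal I=\{1,2,\dots\}$.

**Assumption 2.1 (Problem Assumptions).** There are public constants $0<L_1\le L_2\le\cdots$ and $\Delta_c\ge0$ such that:

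- each $\ell(\cdot;z)$ is differentiable, with $L_j$-Lipschitz gradient on $B_j$ for all $j\in\mathcal I$;
- $\|\nabla\ell(0;z)-\nabla\ell(0;z')\|\le\Delta_c$ for all $z,z'\in\mathcal X$;
- $C$ and $r\colon\mathbb R^d\to\mathbb R$ are Borel and data-independent, and each $\mathcal J(\cdot;\mathcal D)$ is bounded below on $C$.

The setting of Cortild and Cartis is a special case with $L_j=L$. Suitable constants also exist whenever $\mathcal X$ is compact and $\nabla\ell$, $\nabla^2\ell$ are jointly continuous. This covers networks with smooth activations and Poisson regression, which need not be globally smooth.

**Notation.** The symbols $\lesssim$ and $\gtrsim$ hide universal constants. The excess risk of $\theta$ is $\mathcal J(\theta;\mathcal D)-\inf_C\mathcal J(\cdot;\mathcal D)$, without division by $n$.

### 2.2 Differential Privacy

We write $\mathcal D\sim\mathcal D'$ if the two datasets differ by replacing at most one datapoint. A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if
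$$\mathbb P(\mathcal M(\mathcal D)\in S)\le e^\varepsilon\,\mathbb P(\mathcal M(\mathcal D')\in S)+\delta$$
for all $\mathcal D\sim\mathcal D'$ and all Borel $S$. Throughout, $\varepsilon\in(0,1]$ and $\delta\in[0,1)$.

### 2.3 Noise Distributions and Gaussian Width

Let $\varphi$ be the density on $\mathbb R^d$ proportional to $e^{-\|a\|}$ if $\delta=0$, and the standard Gaussian density if $\delta>0$. In the first case, $\|a\|$ has the $\mathrm{Gamma}(d,1)$ law.

The Gaussian width of a nonempty bounded set $K$ is $\omega(K)=\mathbb E\sup_{\theta\in K}\langle a,\theta\rangle$, where $a\sim\mathcal N(0,I)$. We write $\omega_j=\omega(C_j)\in[0,R_j\sqrt d]$. Gaussian concentration (Boucheron et al., 2013, Theorem 5.6) gives
$$\mathbb P\Big(\sup_{\theta\in C_j}\langle a,\theta\rangle>\omega_j+tR_j\Big)\le e^{-t^2/2}\qquad(t\ge0).\tag{1}$$
For $\delta>0$ and $j\ge0$, we set $\beta_j=\sqrt{2\log(2^{j+2}/\delta)}>1$.

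## 3 Multiscale Quadratic Perturbation: Privacy and Utility Guarantees

We use the parameters below, where $j\in\mathcal I$, $T_j=(\sigma_0+\sigma_j)R_j$ and $\kappa_j=\log(T_j/T_1)$.

| | $\delta=0$ | $\delta>0$ |
|---|---|---|
| $\sigma_0$ | $4\Delta_c/\varepsilon$ | $5\beta_0\Delta_c/\varepsilon$ |
| $\sigma_j$ | $24L_jR_j/\varepsilon$ | $60L_j(\omega_j+\beta_jR_j)/\varepsilon$ |
| $\tilde\sigma$ | $8\sqrt{\tau/L_1}/\varepsilon$ | $10\beta_0\sqrt{\tau/L_1}/\varepsilon$ |
| $p_j$ | $T_j(1+2d+4\kappa_j)$ | $T_j(1+\omega_j/R_j+2\sqrt{\kappa_j})$ |

**Mechanism MQOP (Multiscale Quadratic Objective Perturbation).** The inputs are $(\varepsilon,\delta)$ and a solver accuracy $\tau\ge0$.

1. Independently draw an exponential variable $\lambda$ with mean $8/\varepsilon$, and vectors $a_0$ and $(a_j)_{j\in\mathcal I}$ with density $\varphi$.
2. Define
$$q_j(\theta)=\lambda L_j\|\theta\|^2+\langle\sigma_0a_0+\sigma_ja_j,\theta\rangle+p_j,\qquad \mathcal J_{\rm priv}(\theta;\mathcal D)=\mathcal J(\theta;\mathcal D)+\inf_{j\in\mathcal I:\,\theta\in B_j}q_j(\theta).$$
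3. Compute $\theta_{\rm app}\in C$ with $\mathcal J_{\rm priv}(\theta_{\rm app};\mathcal D)\le\inf_C\mathcal J_{\rm priv}(\cdot;\mathcal D)+\tau$.
4. **Release** $\theta_{\rm final}=\theta_{\rm app}+b$, where $b$ is $\tilde\sigma$ times a fresh draw from $\varphi$.

The solver may be any measurable procedure, possibly randomized, that meets Step 3 almost surely. By Lemma A.2, a suitable point exists almost surely if $\tau>0$. It also exists for $\tau=0$ if $C$ is closed and $r$ is lower semicontinuous.

The vector $a_0$ hides the gradients at $\theta_c$, as in Cortild and Cartis. The curvature $\lambda$ and the vectors $a_j$ hide the remainder of the loss. The offsets $p_j$ discourage unnecessarily large scales. If $C\subset B_1$, there is only one piece, and MQOP has exactly the form of QOP with $W$ a random multiple of the identity.

### 3.1 Privacy Analysis

**Theorem 3.1 (Differential Privacy of MQOP).** Under Assumption 2.1, Mechanism MQOP is $(\varepsilon,\delta)$-DP for all $\varepsilon\in(0,1]$, $\delta\in[0,1)$ and $\tau\ge0$.

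*Proof Idea.* The full proof is in Appendix B and has three parts.

1. For each candidate output, we construct a translation of the noise that compensates for the change of dataset and favors this candidate over all others.
2. Among finitely many candidates, we partition the noise space according to the winner. The translated cells are disjoint, so no Jacobian appears. For Gaussian noise, the translation depends on the noise itself, a difficulty pointed out for linear perturbations by Redberg et al. (2023). We control it with a second family of disjoint translations.
3. Taking limits compares the approximate minimizers under $\mathcal D$ and $\mathcal D'$ up to a displacement of $2\sqrt{\tau/L_1}$, which $b$ hides.

### 3.2 Utility Analysis

The next bound holds for all comparators at once, so the norm of the solution need not be known. It is proved in Appendix C.

**Theorem 3.2 (Empirical Excess Risk Bound).** Under Assumption 2.1, for every $j\in\mathcal I$ and $u\in C_j$,
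$$\mathbb E\,\mathcal J(\theta_{\rm app};\mathcal D)-\mathcal J(u;\mathcal D)\le\tau+\mathcal E_j,\qquad \mathcal E_j=\frac{8L_jR_j^2}{\varepsilon}+p_j+2T_1 .$$
If $L_j=L$ for all $j$, then, with $\bar\omega_j=\omega_j+R_j\sqrt j$,
$$\mathcal E_j\lesssim\begin{cases}(d+j)(LR_j^2+\Delta_cR_j)/\varepsilon&\text{if }\delta=0,\\[2pt] \big(L\bar\omega_j^2+(LR_j+\Delta_c)\,\bar\omega_j\sqrt{\log(4/\delta)}\big)/\varepsilon&\text{if }\delta>0.\end{cases}$$
If the losses are $L$-smooth on $\mathbb R^d$ and $r$ is $G$-Lipschitz, replacing $\theta_{\rm app}$ by $\theta_{\rm final}$ adds at most $\frac{nL}2\mathbb E\|b\|^2+G\,\mathbb E\|b\|$. Here $\mathbb E\|b\|^2$ equals $d(d+1)\tilde\sigma^2$ if $\delta=0$, and $d\tilde\sigma^2$ otherwise.

The smallest admissible $j$ satisfies $R_j\le\max(R_1,2\|u\|)$, so the bound does not grow with the diameter of $C$.

**Corollary 3.3 (Exact Solve on a Bounded Domain).** In addition, let $\tau=0$, $0\in C$ and $R_1=R=\sup_{\theta\in C}\|\theta\|\in(0,\infty)$, and write $L=L_1$. The expected excess risk of $\theta_{\rm final}$ is at most a universal constant times
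$$\frac{d(LR^2+\Delta_cR)}{\varepsilon}\quad\text{if }\delta=0,\qquad\quad \frac{L\,\omega(C)^2+(LR+\Delta_c)\,\omega(C)\sqrt{\log(4/\delta)}}{\varepsilon}\quad\text{if }\delta>0 .$$

### 3.3 Lower Bounds

Both statements in this subsection are proved in Appendix D.

**Theorem 3.4 (Excess Risk Lower Bounds).** The following hold already for $L$-smooth losses with $\Delta_c=0$.

1. Suppose $C$ contains $2^k$ points at pairwise distance at least $2\varrho$, with $k\ge1$, $n\ge k/\varepsilon$ and $\delta\le\varepsilon/6$. There is a problem on $C$ for which every $(\varepsilon,\delta)$-DP mechanism has expected excess risk at least $Lk\varrho^2/(175\varepsilon)$ on some dataset.
2. There is a problem on $C=\mathbb R^d$, and a dataset $\mathcal D_0$ with minimizer $0$, with the following property. Let $\mathcal M$ be $(\varepsilon,0)$-DP with expected excess risk at most $E_0>0$ on $\mathcal D_0$. Let $R>0$ satisfy $K:=\log\frac{LR^2}{8\varepsilon E_0}\in[0,\varepsilon n]$. Then, for some $\mathcal D$ and some $u$ with $\|u\|=R$,
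$$\mathbb E\,\mathcal J(\mathcal M(\mathcal D);\mathcal D)-\mathcal J(u;\mathcal D)\ge\frac{LR^2(K-65)}{64\varepsilon}.$$

A ball of radius $R$ contains $2^d$ points at pairwise distance at least $R/2$, so the term $dLR^2/\varepsilon$ is necessary. For $\delta=0$, linear losses force excess risk $\gtrsim\Delta_cR\min(n,d/\varepsilon)$ on this ball (Bassily et al., 2014). Thus the pure bound of Corollary 3.3 is minimax optimal on balls when $n\ge d/\varepsilon$.

For a general bounded $C$, let $N(\varrho)$ be the largest size of a $2\varrho$-separated subset. Then $\omega(C)\lesssim\log(2d)\sup_\varrho\varrho\sqrt{\log N(\varrho)}$ (Vershynin, 2018, Theorem 8.1.13). For large $n$, Part 1 therefore shows that the term $L\omega(C)^2/\varepsilon$ is necessary up to a factor $\log^2(2d)$.

In Part 2, taking $E_0$ of order $dLR_1^2/\varepsilon$ gives $K=2\log(R/R_1)-\log d-O(1)$. Hence the term $j$ in the pure bound of Theorem 3.2 cannot be dropped.

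The next result explains why we changed the perturbation.

**Proposition 3.5 (One Quadratic Is Not Enough).** Fix $n$, $L$, and any law of $(a,W)$ with $W\succ0$ almost surely. Consider releasing a minimizer over $C$ of $\mathcal J(\theta;\mathcal D)+\langle a,\theta\rangle+\frac12\theta^TW\theta$, for $L$-smooth losses with $\Delta_c=0$.

1. There is no finite $\varepsilon$ for which this is $(\varepsilon,0)$-DP for all convex problems with $C=\mathbb R^d$ and Hessians of rank one.
2. If it is $(\varepsilon,\delta)$-DP for all problems satisfying Assumption 2.1 with these constants, then $W_{11}$ gives mass at most $\delta$ to every interval of length $L/4$.

In the second case, the curvature must be of order at least $L/\delta$ as $\delta\to0$.

## 4 Algorithmic Considerations

When $\mathcal I$ is finite, Step 3 can be carried out by minimizing each $\mathcal J+q_j$ over $C_j$ to accuracy $\tau$ and keeping the best value. When $C$ is unbounded, Lemma A.2 shows that almost surely only finitely many pieces matter. One may also replace $C$ by $C\cap B_m$ for a large $m$, which leaves Theorem 3.2 unchanged for all $u\in C\cap B_m$.

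Since $\lambda>0$, a convex problem gives strongly convex subproblems, even for $\delta=0$. For nonconvex problems, MQOP is a reduction to non-private global optimization, which is hard in general. Privacy requires that the accuracy $\tau$ is actually attained, and a local minimizer does not suffice.

## 5 Comparison to Earlier Mechanisms

| Property | QOP | MQOP |
|---|---|---|
| Losses | convex, $C^2$, globally smooth | smooth on each ball |
| Regularizer and constraint set | convex | Borel |
| Gradient condition | bounded diameter at $\theta_c$ | the same |
| Privacy, including inexact solves | $\delta>0$ | $\delta\ge0$ |
| Dimension in the risk for $\delta>0$ | $d$ | $\omega_j^2/R_j^2+j$ |

Let $R$ be the norm of a solution of (P). With Wishart noise and exact solves, the bound of Cortild and Cartis is, in their notation, $\frac{\mu\sigma^2}2R^2+\frac{\sigma_0^2d\nu}{2\sigma^2}$. Their parameters satisfy $\mu\ge d$, $\mu\nu\ge1$ and $\sigma^2\ge2L/\varepsilon$. By the AM–GM inequality, their bound is therefore
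$$\gtrsim\big(dLR^2+\Delta_cR\sqrt{d\log(4/\delta)}\big)/\varepsilon .$$
Whenever $R_1\le R\le2^dR_1$ and $\log(1/\delta)\le d$, Theorem 3.2 recovers this order without convexity, and it improves on it for sets of small width.

For example, on the unit $\ell_1$ ball with $L,\Delta_c\le1$, Corollary 3.3 gives excess risk
$$\lesssim\big(\log(2d)+\sqrt{\log(2d)\log(4/\delta)}\big)/\varepsilon$$
for arbitrary smooth losses. The QOP bound and the nonconvex bound $\tilde O(d/\varepsilon)$ are both linear in $d$.

Two things are not improved. For convex losses on a ball with $\delta>0$, noisy gradient descent has a $\sqrt d$ dependence (Bassily et al., 2014). Our bound does not match this, and Theorem 3.4 rules it out for our class. Also, our $\tilde\sigma$ involves $L_1$ where that of QOP involves a larger strong convexity constant, so we need a smaller $\tau$ to reach the same output noise.

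Finally, Neel et al. (2020) state a $\sqrt d$ rate for nonconvex losses on bounded sets with constant separation. That rate is incompatible with Theorem 3.4, so we do not use it as a baseline. Their Gaussian tail estimate is made for each fixed output, whereas the output depends on the noise.

## 6 Conclusion

Random curvature can replace convexity in objective perturbation. It gives pure DP for locally smooth nonconvex problems, on unbounded domains and under inexact solves, with optimal excess risk on balls.

**Future Work.** It remains to close the $\log^2(2d)$ gap for general sets, and to find guarantees for solvers that only reach local minimizers.

## A Auxiliary Results

**Lemma A.1 (Fixed Shift).** Let $a$ have density $\varphi$. Let $v$ be deterministic, with $\|v\|\le\varepsilon/4$ if $\delta=0$ and $\|v\|\le\varepsilon/(5\beta_0)$ if $\delta>0$. Then
$$\mathbb P\Big(\log\frac{\varphi(a)}{\varphi(a-v)}>\frac\varepsilon4\Big)\le\frac\delta4 .$$
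Consequently, $\mathbb P(a\in S)\le e^{\varepsilon/4}\,\mathbb P(a+v\in S)+\delta/4$ for all Borel $S$.

*Proof.* For $\delta=0$, the logarithm is at most $\|v\|$. For $\delta>0$, it equals $-\langle a,v\rangle+\|v\|^2/2$. This is at most $\varepsilon/5+\varepsilon/50$, except with probability $e^{-\beta_0^2/2}=\delta/4$. The last claim follows because $a+v$ has density $\varphi(\cdot-v)$. ∎

**Lemma A.2 (Offsets).** There is a random variable $Z\ge0$ with $\mathbb EZ\le3T_1$ such that $q_j\ge T_j-Z$ on $C_j$ for all $j\in\mathcal I$. Moreover, $T_j\ge2^{j-1}T_1$.

*Proof.* The last claim holds because $\sigma_1\le\sigma_2\le\cdots$. Define
$$S_j=\sup_{\theta\in C_j}\langle-\sigma_0a_0-\sigma_ja_j,\theta\rangle,\qquad Z_j=(S_j-p_j+T_j)_+,\qquad Z=\sum_jZ_j .$$
On $C_j$ we have $q_j\ge p_j-S_j\ge T_j-Z$.

For $\delta=0$, the ratio $S_j/T_j$ is at most a convex combination of $\|a_0\|$ and $\|a_j\|$. Hence $\mathbb Ee^{S_j/(2T_j)}\le\mathbb Ee^{\|a_0\|/2}=2^d$. Since $y_+\le e^{y/2}$ for all real $y$,
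$$\mathbb EZ_j\le T_j2^de^{-d-2\kappa_j}\le T_je^{-2\kappa_j}.$$

For $\delta>0$, the vector $\sigma_0a_0+\sigma_ja_j$ is an isotropic Gaussian with standard deviation at most $\sigma_0+\sigma_j$. By (1),
$$\mathbb EZ_j\le T_j\int_{2\sqrt{\kappa_j}}^\infty e^{-t^2/2}\,dt\le\sqrt{\pi/2}\;T_je^{-2\kappa_j}.$$

In both cases $T_je^{-2\kappa_j}=T_1^2/T_j\le2^{1-j}T_1$. Summing over $j$ gives $\mathbb EZ\le3T_1$. ∎

## B Privacy Analysis – Proof of Theorem 3.1

Fix $\mathcal D\sim\mathcal D'$, and mark quantities belonging to $\mathcal D'$ with a prime. By conditioning on its internal randomness, we may assume that the solver is deterministic. Write
$$\mathcal J(\theta;\mathcal D')-\mathcal J(\theta;\mathcal D)=c+\langle g,\theta\rangle+h(\theta),\qquad h(0)=0,\quad\nabla h(0)=0 .$$
Then $\|g\|\le\Delta_c$, and $\nabla h$ is $2L_j$-Lipschitz on $B_j$.

Let $\zeta=(\lambda,a_0,(a_j)_{j\in\mathcal I})$ denote the noise, with $\lambda\ge0$. A *candidate* is a pair $(i,\theta)$ with $i\in\mathcal I$ and $\theta\in C_i$. Its score is
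$$\Psi_\zeta(i,\theta)=\mathcal J(\theta;\mathcal D)+q_i(\theta),$$
so that $\mathcal J_{\rm priv}(\theta;\mathcal D)$ is the infimum of the scores of the candidates located at $\theta$.

### B.1 Translation of the Noise

Let $H_i^\pm(\theta)=2L_i\|\theta\|^2\pm h(\theta)$. For a candidate $x=(j,u)$, define
$$v_x^\pm=\frac{\nabla H_j^\pm(u)}{\sigma_j},\qquad \Gamma_x^\pm(i,\theta)=H_i^\pm(\theta)-\mathbf 1_{\{i=j\}}\langle\nabla H_j^\pm(u),\theta\rangle .$$
Since $\|\nabla h(u)\|\le2L_jR_j$,
$$\|v_x^\pm\|\le\frac{6L_jR_j}{\sigma_j},\qquad v_x^++v_x^-=\frac{8L_ju}{\sigma_j}.\tag{2}$$

**Lemma B.1 (Global Support).** For either sign, and all candidates $x=(j,u)$ and $(i,\theta)$,
$$\Gamma_x^\pm(i,\theta)\ge\Gamma_x^\pm(x)+\frac{L_1}2\|\theta-u\|^2 .$$

*Proof.* We omit the sign. By the smoothness of $h$, for all $k\in\mathcal I$ and $y,y'\in B_k$,
$$H_k(y')\ge H_k(y)+\langle\nabla H_k(y),y'-y\rangle+L_k\|y'-y\|^2.\tag{3}$$
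This proves the claim when $i=j$.

Now let $i\ne j$. Taking $(k,y,y')=(j,u,0)$ in (3) gives $\Gamma_x(x)\le-L_j\|u\|^2$. Taking $(k,y,y')=(i,0,\theta)$ gives $\Gamma_x(i,\theta)=H_i(\theta)\ge L_i\|\theta\|^2$. The difference is thus at least $L_1(\|\theta\|^2+\|u\|^2)\ge\frac{L_1}2\|\theta-u\|^2$. ∎

Let $v_0=g/\sigma_0$, with $v_0=0$ if $\Delta_c=0$. For $x=(j,u)$, let $\Phi_x$ be the translation
$$\lambda\mapsto\lambda+2,\qquad a_0\mapsto a_0-v_0,\qquad a_j\mapsto a_j-v_x^+,$$
which leaves the other coordinates fixed. Substituting into the scores gives
$$\Psi'_{\Phi_x\zeta}=\Psi_\zeta+c+\Gamma_x^+.\tag{4}$$
Because $\Phi_x$ increases $\lambda$, it maps the noise space into itself. For every measurable set $E$ of noise values,
$$\mathbb P(\Phi_xE)=\mathbb E\big[\mathbf 1_Ee^{-\Lambda_x}\big],\qquad \Lambda_x=\frac\varepsilon4+\log\frac{\varphi(a_0)}{\varphi(a_0-v_0)}+\log\frac{\varphi(a_j)}{\varphi(a_j-v_x^+)}.\tag{5}$$

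### B.2 Finitely Many Candidates

Let $Q$ be a finite, nonempty, ordered set of candidates. For $x\in Q$, let $E_x$ be the set of $\zeta$ for which $x$ is the first minimizer of $\Psi_\zeta$ on $Q$. These sets partition the noise space. Define $\Lambda=\Lambda_x$ on $E_x$.

**Lemma B.2 (Disjointness and Cost).** The sets $\Phi_xE_x$, $x\in Q$, are pairwise disjoint, and $\mathbb P(\Lambda>3\varepsilon/4)\le3\delta/4$.

*Proof.* **Part 1. Disjointness.** If $x$ is the first minimizer of a function on $Q$, it remains so after adding any function minimized at $x$. By (4) and Lemma B.1, $x$ is the first minimizer of $\Psi'_{\zeta'}$ on $Q$ for every $\zeta'\in\Phi_xE_x$. Hence $\zeta'$ determines $x$.

**Part 2. Cost for $\delta=0$.** By (2), $\Lambda_x\le\varepsilon/4+\|v_0\|+\|v_x^+\|\le3\varepsilon/4$.

**Part 3. Cost for $\delta>0$.** By Lemma A.1, the $a_0$ term in (5) is at most $\varepsilon/4$, except with probability $\delta/4$. By (2), $\|v_x^\pm\|\le\gamma:=\varepsilon/(10\beta_0)$ for every $x$. On $E_x$, with $x=(j,u)$, the last term in (5) equals
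$$-\langle a_j,v_x^+\rangle+\frac{\|v_x^+\|^2}2=\frac{8L_j}{\sigma_j}\langle-a_j,u\rangle+\langle a_j,v_x^-\rangle+\frac{\|v_x^+\|^2}2.\tag{6}$$
By (1), the first term on the right is at most $8\varepsilon/60$ for all candidates simultaneously, except with probability $\sum_{j\ge1}e^{-\beta_j^2/2}=\delta/4$. The third term is at most $\varepsilon/200$.

For the second term, we use a piecewise constant version of the change of variables for nonlinear Gaussian shifts (Üstünel and Zakai, 2000). Define $Y=\langle a_j,v_x^-\rangle$ on $E_x$, and fix $t>0$. Let $\Theta_x$ be the translation $a_j\mapsto a_j-tv_x^-$, and introduce the auxiliary scores
$$\tilde\Psi_\zeta(i,\theta)=\Psi_\zeta(i,\theta)+tH_i^-(\theta).$$
They satisfy $\tilde\Psi_{\Theta_x\zeta}=\Psi_\zeta+t\Gamma_x^-$. The argument of Part 1 shows that the sets $\Theta_xE_x$ are pairwise disjoint. Therefore
$$1\ge\sum_{x\in Q}\mathbb P(\Theta_xE_x)=\sum_{x=(j,u)\in Q}\mathbb E\Big[\mathbf 1_{E_x}e^{t\langle a_j,v_x^-\rangle-t^2\|v_x^-\|^2/2}\Big]\ge e^{-t^2\gamma^2/2}\,\mathbb Ee^{tY}.$$
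Markov's inequality with $t=\beta_0/\gamma$ gives $\mathbb P(Y>\varepsilon/10)\le e^{-\beta_0^2/2}=\delta/4$.

Since $\frac8{60}+\frac1{10}+\frac1{200}<\frac14$, the quantity (6) is at most $\varepsilon/4$, except with probability $\delta/2$. Adding the three terms of (5) finishes the proof. ∎

### B.3 Comparison of Approximate Minimizers

**Lemma B.3 (Comparison up to Displacement).** Let $\eta=2\sqrt{\tau/L_1}$. For every closed $A\subset\mathbb R^d$,
$$\mathbb P(\theta_{\rm app}\in A)\le e^{3\varepsilon/4}\,\mathbb P\big(\operatorname{dist}(\theta'_{\rm app},A)\le\eta\big)+3\delta/4 .$$

*Proof.* We may assume that $A\cap C\neq\emptyset$. For each $j$, choose a countable dense subset of $\{(\theta,r(\theta)):\theta\in A\cap C_j\}\subset\mathbb R^{d+1}$. Enumerate the corresponding candidates over all $j$, and let $Q_N$ consist of the first $N$ of them, or of all of them if there are fewer. Apart from $r$, each score is continuous in $\theta$. Hence, for every $\zeta$,
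$$\min_{Q_N}\Psi_\zeta\ \downarrow\ \inf_{A\cap C}\mathcal J_{\rm priv}(\cdot;\mathcal D).$$
The same construction with $A=\mathbb R^d$ shows that $V=\inf_C\mathcal J_{\rm priv}(\cdot;\mathcal D)$ is measurable. It is almost surely finite by Lemma A.2.

Fix $s>\tau$ and let $F_N=\{\min_{Q_N}\Psi_\zeta<V+s\}$. These events increase with $N$, and their union contains $\{\theta_{\rm app}\in A\}$ up to a null set.

Apply Section B.2 with $Q=Q_N$. Take $x=(j,u)\in Q_N$ and $\zeta\in F_N\cap E_x$, and set $\zeta'=\Phi_x\zeta$. By (4) and Lemma B.1, every candidate $(i,\theta)$, whether or not it lies in $Q_N$, satisfies
$$\Psi'_{\zeta'}(i,\theta)-\Psi'_{\zeta'}(x)\ge-s+\frac{L_1}2\|\theta-u\|^2 .$$
If $\theta$ is $\tau$-accurate for $(\mathcal D',\zeta')$, the infimum of the left side over admissible $i$ is at most $\tau$. Such a $\theta$ therefore lies within $\eta_s=\sqrt{2(\tau+s)/L_1}$ of $u\in A$.

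Thus, up to null sets, the disjoint sets $\Phi_x(F_N\cap E_x)$ are all contained in $\{\operatorname{dist}(\theta'_{\rm app},A)\le\eta_s\}$. By Lemma B.2 and (5),
$$\begin{aligned}\mathbb P(F_N)-3\delta/4&\le\mathbb P\big(F_N\cap\{\Lambda\le3\varepsilon/4\}\big)\\&\le e^{3\varepsilon/4}\sum_{x\in Q_N}\mathbb P\big(\Phi_x(F_N\cap E_x)\big)\\&\le e^{3\varepsilon/4}\,\mathbb P\big(\operatorname{dist}(\theta'_{\rm app},A)\le\eta_s\big).\end{aligned}$$
Let $N\to\infty$, and then let $s\downarrow\tau$. ∎

### B.4 Release of the Final Output

If $\tau=0$, then $b=0$ and $\eta=0$. Lemma B.3 gives the privacy inequality for closed sets, and inner regularity extends it to Borel sets.

Now let $\tau>0$ and fix a Borel set $S$. The function $f(\theta)=\mathbb P(\theta+b\in S)$ is continuous, since $b$ has a density. By Lemma A.1 and the choice of $\tilde\sigma$,
$$f(\theta)\le e^{\varepsilon/4}f(\theta')+\delta/4\qquad\text{whenever }\|\theta-\theta'\|\le\eta .$$
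For $y>0$, the set $A_y=\{f\ge y+\delta/4\}$ is closed, and $\operatorname{dist}(\theta',A_y)\le\eta$ implies $e^{\varepsilon/4}f(\theta')\ge y$. By Lemma B.3,
$$\begin{aligned}\mathbb Ef(\theta_{\rm app})&\le\frac\delta4+\int_0^1\mathbb P(\theta_{\rm app}\in A_y)\,dy\\&\le\delta+e^{3\varepsilon/4}\int_0^1\mathbb P\big(e^{\varepsilon/4}f(\theta'_{\rm app})\ge y\big)\,dy\\&\le\delta+e^\varepsilon\,\mathbb Ef(\theta'_{\rm app}).\end{aligned}$$
Since $\mathbb Ef(\theta_{\rm app})=\mathbb P(\theta_{\rm final}\in S)$, and likewise for $\mathcal D'$, this proves Theorem 3.1. ∎

## C Utility Analysis – Proof of Theorem 3.2

By Lemma A.2 and Step 3 of the mechanism,
$$\mathcal J(\theta_{\rm app};\mathcal D)+T_1-Z\le\mathcal J_{\rm priv}(\theta_{\rm app};\mathcal D)\le\mathcal J(u;\mathcal D)+q_j(u)+\tau .$$
The first claim follows from $\mathbb Eq_j(u)=8L_j\|u\|^2/\varepsilon+p_j$ and $\mathbb EZ\le3T_1$.

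Now let $L_j=L$. For $\delta=0$, we have $T_j=(4\Delta_cR_j+24LR_j^2)/\varepsilon$ and $\kappa_j\le(j-1)\log4$, which gives the stated rate.

For $\delta>0$, set $y=\bar\omega_j/R_j\ge\sqrt j$. Since $\beta_j\le\beta_1\sqrt j$ and $\beta_1\ge1$, we have $\sigma_j/\sigma_1\le2^{j-1}y$. Hence $T_j/T_1\le4^{j-1}y$, and so $\kappa_j\le3y^2$. It follows that
$$\mathcal E_j\lesssim T_jy=(\sigma_0+\sigma_j)\,\bar\omega_j .$$
Moreover, $\beta_j\le\beta_0+\sqrt{2j}$ gives $\sigma_j\lesssim L(\bar\omega_j+\beta_0R_j)/\varepsilon$, and the rate follows.

For the last claim, smoothness of the losses and the Lipschitz property of $r$ give
$$\mathcal J(\theta+b;\mathcal D)\le\mathcal J(\theta;\mathcal D)+\Big\langle\sum_i\nabla\ell(\theta;z_i),b\Big\rangle+\frac{nL}2\|b\|^2+G\|b\| .$$
Take $\theta=\theta_{\rm app}$, and use that $b$ is centered and independent of $\theta_{\rm app}$. ∎

Corollary 3.3 is the case $j=1$. Indeed, $0\in C$ implies $\omega(C)\ge\sup_{u\in C}\mathbb E\langle a,u\rangle_+=R/\sqrt{2\pi}$, so $\bar\omega_1\lesssim\omega(C)$.

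## D Lower Bounds – Proofs of Theorem 3.4 and Proposition 3.5

We use the bump $\psi(\theta)=(1-\|\theta\|^2)_+^2$. It is $C^1$, and it vanishes together with its gradient outside the open unit ball. Inside that ball, its Hessian has eigenvalues in $[-4,8]$. Hence any finite sum of bumps $\psi((\theta-u)/\varrho)$ on disjoint open balls is $8/\varrho^2$-smooth.

### D.1 Proof of Theorem 3.4

**Part 1.** As in Ganesh et al. (2022), we embed a selection problem in a packing. Label the points $u_y$, $y\in\{0,1\}^k$. At most one of them is at distance less than $\varrho$ from the origin. If there is one, give it the label $y=0$. Set $r=0$ and, for $i\le k$ and $s\in\{-1,0,1\}$,
$$f_i(\theta)=\sum_yy_i\,\psi\Big(\frac{\theta-u_y}\varrho\Big)\in[0,1],\qquad \ell(\theta;(i,s))=-\frac{L\varrho^2}8\,s\,f_i(\theta).$$
These losses are $L$-smooth and have zero gradient at the origin.

Let $M=\lfloor1/\varepsilon\rfloor$. The dataset $\mathcal D_y$ contains $M$ copies of $(i,2y_i-1)$ for each $i$, and is padded with copies of $(1,0)$. Then
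$$\mathcal J(\theta;\mathcal D_y)-\mathcal J(u_y;\mathcal D_y)=\frac{LM\varrho^2}8\sum_{i=1}^k|f_i(\theta)-y_i| .$$

Write $\mathbb E_y$ for the expectation over the output on $\mathcal D_y$. Suppose $y$ and $y'$ differ only in coordinate $i$, with $y_i=0$. Applying the privacy inequality $M$ times gives
$$\mathbb E_{y'}f_i\le e\,\mathbb E_yf_i+eM\delta\le e\,\mathbb E_yf_i+\tfrac12 .$$
Hence $\mathbb E_yf_i+\mathbb E_{y'}(1-f_i)\ge1/(2e)$. For each $i$, the average of $\mathbb E_y|f_i-y_i|$ over $y$ is therefore at least $1/(4e)$. Since $M\ge1/(2\varepsilon)$, some $\mathcal D_y$ has expected excess risk at least $Lk\varrho^2/(64e\varepsilon)$, and $64e<175$.

**Part 2.** Take $r(\theta)=L\|\theta\|^2/\varepsilon$ and $\mathcal X=[0,\infty)$. Let $\ell(\cdot;0)=0$ and, for $z>0$,
$$\ell(\theta;z)=-\frac{Lz^2}{32}\,\psi\Big(\frac{\theta-ze_1}{z/2}\Big).$$
Let $\mathcal D_0$ be the all-zero dataset. Markov's inequality gives $\mathbb P(\|\mathcal M(\mathcal D_0)\|\ge R/2)\le4\varepsilon E_0/(LR^2)$.

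Obtain $\mathcal D$ by changing $M=\lfloor K/\varepsilon\rfloor$ datapoints to $R$. By privacy,
$$\mathbb P(\|\mathcal M(\mathcal D)\|\ge R/2)\le e^K\cdot\frac{4\varepsilon E_0}{LR^2}=\frac12 .$$
The losses in $\mathcal D$ vanish when $\|\theta\|<R/2$, so $\mathbb E\,\mathcal J(\mathcal M(\mathcal D);\mathcal D)\ge-MLR^2/64$. On the other hand, $\mathcal J(Re_1;\mathcal D)=LR^2/\varepsilon-MLR^2/32$. Subtract, and use $M\ge(K-1)/\varepsilon$. ∎

### D.2 Proof of Proposition 3.5

**Part 1.** Take $\ell(\theta;z)=zL\theta_1^2/2$ with $z\in\{1/2,1\}$, and $r(\theta)=-y\theta_1$ with $y>0$. There are adjacent datasets with $L\sum_iz_i$ equal to $nL/2$ and to $(n+1)L/2$. Writing $K$ for this quantity, the output is
$$\theta=(W+Ke_1e_1^T)^{-1}(ye_1-a).$$
By the Sherman–Morrison formula, $\theta_1/y\to1/(X+K)$ almost surely as $y\to\infty$, where $X=1/(W^{-1})_{11}>0$.

The pure privacy inequality passes to this limit, by testing against nonnegative bounded continuous functions. The laws of $X$ and $X+L/2$ would therefore have the same null sets. However, $X$ falls below $\operatorname{ess\,inf}X+L/2$ with positive probability, while $X+L/2$ almost surely does not.

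**Part 2.** Let $t$ be a real number that is not an atom of $W_{11}$, and set $X=W_{11}-t$. For $y>0$ and $z\in\{0,1\}$, take
$$C=\{0,ye_1,2ye_1\},\qquad r(\theta)=-\frac t2\|\theta\|^2,\qquad \ell(\theta;z)=-z\,\frac{Ly^2}8\,\psi\Big(\frac{\theta-ye_1}y\Big).$$
Consider the dataset $(z,0,\dots,0)$. As $y\to\infty$, the three perturbed values, divided by $y^2$, converge almost surely to
$$0,\qquad X/2-zL/8,\qquad 2X .$$

For $z=0$, the middle value is almost surely not minimal, so the probability of releasing $ye_1$ tends to zero. For $z=1$, it is the unique minimum whenever $-L/12<X<L/4$. Privacy thus forces
$$\mathbb P(t-L/12<W_{11}<t+L/4)\le\delta .$$
Every interval of length $L/4$ lies in such an interval for some non-atom $t$. ∎
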